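# A short proof of identification for the instrumental variable model under dependent censoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** Crommen, Beyhum and Van Keilegom (2022) study a survival time $T$ and a censoring time $C$ that follow a joint regression model with a control function and correlated Gaussian errors. Their main theorem says that all parameters are identified, although only the smaller of $T$ and $C$ is seen. This note gives a short, self-contained proof under the same assumptions. Given the covariates and the censoring indicator, the follow-up time is a normal variable plus an independent variable whose support has zero as its only boundary point. Such a sum determines both of its terms, as one sees by cancelling a normal factor and comparing supports. The proof needs no density formulas, tail limits, case analysis on the parameters or formulas for truncated normal moments.

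**Keywords:** identifiability, dependent censoring, competing risks, control function, deconvolution.

## 1 Introduction

Two obstacles can stand between censored data and the causal effect of a treatment $Z$ on a survival time $T$. The treatment may be confounded, and the censoring time $C$ may depend on $T$. Crommen, Beyhum and Van Keilegom (2022), henceforth CBV, address the first with a control function and the second with a bivariate Gaussian model. Their Theorem 1 shows that the model is identified from the covariates, the follow-up time $Y=\min\{T,C\}$ and the indicator $\Delta=\mathbf 1(T\le C)$. Their consistency and asymptotic normality results rest on this theorem. We show that it follows from one elementary lemma.

### 1.1 Approach

Fix the covariates and let $U$ be the difference $C-T$, scaled to have variance one. Regressing $T$ and $C$ on $U$ leaves the same residual $R$, so that

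$$T=R+aU,\qquad C=R+bU,$$

with $R$ normal and independent of $U$. The indicator $\Delta$ records the sign of $U$, so the censoring rate gives the distribution of $U$. Given $\Delta$, the follow-up time is $R$ plus a multiple of a variable that has a known distribution on a half-line.

If two such sums have the same distribution, we cancel the normal term with the smaller variance from both. Any normal term that is left over must be zero, since otherwise it would erase or move the boundary of the support. This identifies the distribution of $R$, and then $a$ and $b$.

### 1.2 Related literature

The first relevant line of work is on competing risks. Tsiatis (1975) showed that the distribution of $(Y,\Delta)$ does not determine that of $(T,C)$ in general. That it does so for a normal pair is due to Nádas (1971) and Basu and Ghosh (1978), who compare the tails of the sub-densities. Deresa and Van Keilegom (2020) carry this method over to regression models, and CBV adapt their proof. The tails depend on the signs of $1-\rho\sigma_C/\sigma_T$ and $1-\rho\sigma_T/\sigma_C$, where $\sigma_T,\sigma_C$ are the standard deviations of the errors and $\rho$ is their correlation. The proof in CBV therefore has seven cases. It also imports Lemmas 2.3 and 2.4 of Basu and Ghosh and Proposition A.1 of Deresa and Van Keilegom.

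The same problem, with a maximum in place of the minimum, is known in economics as the normal Roy model. Heckman and Honoré (1990) identify it from the selection probability and the first three conditional moments; see also French and Taber (2011). Theirs is the simplest earlier proof that we know, and the closest to ours. The regression on the difference and the use of the selection probability both appear in their work. We replace the remaining step, which is to compute the moments and show that the resulting equations have a unique solution. Section 3.2 gives the comparison.

The replacement comes from deconvolution. The role of normal convolution factors in identification goes back at least to Reiersøl (1950). Schwarz and Van Bellegem (2010) use the cancellation of such a factor to identify a signal that puts no mass on some set of positive Lebesgue measure, when it is observed with centred normal noise of unknown variance. Kneip, Simar and Van Keilegom (2015) study the related problem of estimating a frontier. Lemma 1 below is a variant of the argument of Schwarz and Van Bellegem, and we prove it in full. Our contribution is the observation that this argument settles identification under Gaussian dependent censoring. We are not aware of an earlier use of it for this purpose.

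### 1.3 Outline

Section 2 states the model and derives the decomposition of $(T,C)$. Section 3 states the theorem and compares its proof with earlier ones. The lemma is proved in Appendix A and the theorem in Appendix B. Section 2.2 and these two appendices make up the whole proof, which uses none of the results cited above.

## 2 The model

### 2.1 Model specification

We keep the notation of CBV. The times $T$ and $C$ are on the logarithmic scale. The exogenous covariates are $X=(1,\tilde X^\top)^\top$, the instrument is $\tilde W$, and $W=(X^\top,\tilde W)^\top$. The control function $V=g_\gamma(Z,W)$ is known up to a parameter $\gamma$. The model is

$$
\begin{cases}
T=X^\top\beta_T+Z\alpha_T+V\lambda_T+\epsilon_T,\\
C=X^\top\beta_C+Z\alpha_C+V\lambda_C+\epsilon_C,
\end{cases}
\tag{1}
$$

and one observes $(Y,\Delta,W,Z)$. Put $\theta=(\beta_T,\alpha_T,\lambda_T,\beta_C,\alpha_C,\lambda_C,\sigma_T,\sigma_C,\rho)$ and write $(\gamma^*,\theta^*)$ for the true parameters. The assumptions are those of CBV.

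- **(A1)** The vector $(\epsilon_T,\epsilon_C)$ is centred and bivariate normal, with standard deviations $\sigma_T,\sigma_C>0$ and correlation $\rho\in(-1,1)$. Its covariance matrix is denoted by $\Sigma_\epsilon$.
- **(A2)** The vectors $(\epsilon_T,\epsilon_C)$ and $(W,Z)$ are independent.
- **(A3)** The vector $(\tilde X^\top,Z,V)$ has a nonsingular covariance matrix, and $\operatorname{Var}(\tilde W)>0$.
- **(A4)** Almost surely, $\mathbb P(Y=T\mid W,Z)>0$ and $\mathbb P(Y=C\mid W,Z)>0$.
- **(A5)** The parameter $\gamma^*$ is identified: no other value of $\gamma$ is compatible with the distribution of the observed variables.

Assumption (A5) concerns the first stage. In the examples of CBV, $\gamma^*$ is the coefficient vector of a linear, probit or logit regression of $Z$ on $W$.

### 2.2 A useful decomposition

Throughout this subsection we condition on $(W,Z)=(w,z)$. By (A1) and (A2), the pair $(T,C)$ is then bivariate normal with covariance matrix $\Sigma_\epsilon$ and means

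$$
\mu_T=x^\top\beta_T+z\alpha_T+g_\gamma(z,w)\lambda_T,\qquad
\mu_C=x^\top\beta_C+z\alpha_C+g_\gamma(z,w)\lambda_C.
\tag{2}
$$

The standard deviation $s$ of $C-T$ is positive, because $\Sigma_\epsilon$ is positive definite. Define

$$
U=\frac{C-T}{s},\qquad a=\operatorname{Cov}(T,U),\qquad b=a+s,\qquad R=T-aU.
$$

Then $U\sim N(d,1)$ with $d=(\mu_C-\mu_T)/s$. The pair $(R,U)$ is jointly normal with $\operatorname{Cov}(R,U)=a-a=0$, so $R$ is normal and independent of $U$. Moreover,

$$
T=R+aU,\qquad C=R+bU,\qquad \Delta=\mathbf 1(U\ge0).
\tag{3}
$$

In particular, the numbers $d,a,b$ and the distribution of $R$ determine the distribution of $(T,C)$.

## 3 Model identification

### 3.1 The identification theorem

For $k\in\{0,1\}$, let $f_{Y,\Delta\mid W,Z}(\cdot,k\mid w,z,\gamma;\theta)$ be the conditional sub-density of $Y$ on the event $\{\Delta=k\}$. "Almost every $(w,z)$" refers to the distribution of $(W,Z)$. The following is Theorem 1 of CBV.

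**Theorem 1.** *Assume (A1)–(A5). Let $(T_1,C_1)$ follow model (1) with parameters $(\gamma,\theta)$, and let $(T_2,C_2)$ follow it with parameters $(\gamma^*,\theta^*)$. Suppose that, for almost every $(w,z)$,*

$$
f_{Y_1,\Delta_1\mid W,Z}(\cdot,k\mid w,z,\gamma;\theta)\equiv f_{Y_2,\Delta_2\mid W,Z}(\cdot,k\mid w,z,\gamma^*;\theta^*),\qquad k=0,1.
\tag{4}
$$

*Then $\gamma=\gamma^*$ and $\theta=\theta^*$.*

The proof is in Appendix B. Assumption (A4) is in fact automatic, since (3) gives $\mathbb P(\Delta=1\mid W=w,Z=z)=\Phi(d)\in(0,1)$, where $\Phi$ is the standard normal distribution function.

### 3.2 Comparison with earlier proofs

Nothing in this subsection is needed for the proof. The slopes in (3) are

$$
a=-\frac{\sigma_T^2}{s}\Big(1-\rho\frac{\sigma_C}{\sigma_T}\Big),\qquad
b=\frac{\sigma_C^2}{s}\Big(1-\rho\frac{\sigma_T}{\sigma_C}\Big).
$$

The seven cases of CBV thus sort the possible signs of $a$ and $b$ under the two parameter vectors. A tail argument has to track these signs, because they decide in which tail a sub-density resembles a marginal density. The boundary point used in Lemma 1 is zero whether the slope is positive, negative or zero, so the cases disappear.

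The moment proof starts from (3), as ours does, but it cannot stop at means and variances. If $d=0$ and $a=-b$, then $Y$ is distributed as $R-b|U|$ given either value of $\Delta$, and two moments do not determine the three unknowns $\mathbb E[R]$, $\operatorname{Var}(R)$ and $b$. One therefore computes the third central moments. Given $\Delta=1$, that of $Y$ is

$$
a^3\,h\,(2h^2+3dh+d^2-1),\qquad h=\Phi'(d)/\Phi(d).
$$

To solve for $a$, one must also know that the last factor is nonzero for every $d$. This is an inequality for Mills' ratio due to Sampford (1953). Lemma 1 replaces both the computation and the inequality. All it uses about the truncated normal distribution is that its support is a half-line ending at zero and that its mean is finite.

## Future research

Step 2 of Appendix B makes little use of the normality of $U$. Suppose that (3) holds with $a<b$, with $R$ normal and independent of $U$, and that $U-d$ has any known distribution with an everywhere positive density and a finite mean. Then $\mathbb P(U\ge0)$ is still strictly increasing in $d$, and the same argument identifies $d$, $a$, $b$ and the distribution of $R$. Estimation in such non-Gaussian models may be worth studying.

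The argument does rely on $\Delta$ being determined by the sign of a linear function of the Gaussian pair. This fails when $T$ and $C$ become normal only after different transformations, as in Rutten et al. (2024). We do not know whether that model has an equally short proof.

# Appendices

## A Technical lemma

We write $\overset{\mathcal L}{=}$ for equality in distribution. The support of a random variable is the smallest closed set that contains it with probability one. A normal variable with variance zero is a constant.

**Lemma 1.** *Let $Q$ have a finite mean and support $[0,\infty)$ or $(-\infty,0]$. Let $R_1$ and $R_2$ be normal variables, each independent of $Q$, and let $a_1,a_2\in\mathbb R$. If*

$$
R_1+a_1Q\overset{\mathcal L}{=}R_2+a_2Q,
\tag{5}
$$

*then $R_1\overset{\mathcal L}{=}R_2$ and $a_1=a_2$.*

*Proof.* By symmetry, we may assume that $\operatorname{Var}(R_1)\ge\operatorname{Var}(R_2)$. Let $G$ be a normal variable independent of $Q$, with mean $\mathbb E[R_1]-\mathbb E[R_2]$ and variance $\operatorname{Var}(R_1)-\operatorname{Var}(R_2)$. The characteristic function of $R_1$ is the product of those of $G$ and $R_2$. Take characteristic functions in (5) and divide by that of $R_2$, which has no zeros. This gives

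$$
G+a_1Q\overset{\mathcal L}{=}a_2Q.
\tag{6}
$$

For every real $a$, the support of $aQ$ is $[0,\infty)$, $(-\infty,0]$ or $\{0\}$, so its boundary is $\{0\}$. If $G$ had positive variance, the left side of (6) would have an everywhere positive density and hence support $\mathbb R$, unlike the right side. So $G$ is a constant $c$. The supports of the two sides of (6) then have boundaries $\{c\}$ and $\{0\}$, which forces $c=0$. Thus $G=0$, which means that $R_1\overset{\mathcal L}{=}R_2$. Finally, taking means in (6) gives $a_1=a_2$, because $\mathbb E[Q]\ne0$. $\square$

## B Proof of Theorem 1

*Step 1: the control function.* By (4), both parameter vectors give the same distribution of $(Y,\Delta,W,Z)$. Hence $\gamma=\gamma^*$ by (A5), and the two models have the same regressor $V$.

*Step 2: the conditional distribution of $(T,C)$.* Condition on a value $(w,z)$ at which (4) holds, so that $(Y_1,\Delta_1)\overset{\mathcal L}{=}(Y_2,\Delta_2)$. Let $U_j,R_j,d_j,a_j,b_j$ be the quantities of Section 2.2 for the pair $(T_j,C_j)$, $j=1,2$. Since $\mathbb P(\Delta_j=1)=\Phi(d_j)$, we have $d_1=d_2$. So $U_1$ and $U_2$ have the same normal distribution.

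Let $Q^+$ and $Q^-$ have this distribution conditioned on $[0,\infty)$ and on $(-\infty,0)$ respectively, and take them independent of $(R_1,R_2)$. They have finite means, and their supports are $[0,\infty)$ and $(-\infty,0]$. Because $R_j$ is independent of $U_j$, it follows from (3) that

$$
(Y_j\mid\Delta_j=1)\overset{\mathcal L}{=}R_j+a_jQ^+,\qquad
(Y_j\mid\Delta_j=0)\overset{\mathcal L}{=}R_j+b_jQ^-.
$$

Neither conditional distribution depends on $j$. Lemma 1, applied to each of them, yields $R_1\overset{\mathcal L}{=}R_2$, $a_1=a_2$ and $b_1=b_2$. By (3), $(T_1,C_1)\overset{\mathcal L}{=}(T_2,C_2)$.

*Step 3: the parameters.* By Step 2, the two conditional covariance matrices agree, so $(\sigma_T,\sigma_C,\rho)=(\sigma_T^*,\sigma_C^*,\rho^*)$. The conditional means (2) also agree for almost every $(w,z)$. For $T$, this says that

$$
X^\top(\beta_T-\beta_T^*)+Z(\alpha_T-\alpha_T^*)+V(\lambda_T-\lambda_T^*)=0\quad\text{almost surely}.
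$$

The left side has variance zero, so by (A3) the coefficients of $\tilde X$, $Z$ and $V$ vanish. The constant term then vanishes too. The same argument applies to $C$, and therefore $\theta=\theta^*$. $\square$
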